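\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\In}{\mathtt{In}}
\newcommand{\ft}{\preceq}
\newcommand{\Sig}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Comparing Reactive Semi-Markov Processes under Timed Schedulers Is Undecidable with Five States and No Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a reactive semi-Markov process a scheduler supplies the labels, and each step takes a random time. One state is faster than another if every scheduler for the second is matched by a scheduler for the first that completes each word by each deadline with at least the same probability. Pedersen, Fijalkow, Bacci, Larsen and Mardare presented two algorithms for the generative version of this relation, one for time-bounded comparison with an additive tolerance $\varepsilon$ and one for unambiguous processes. They asked whether these extend to reactive processes.

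We show that neither does when schedulers can observe time. For uniform residence times, the time-bounded problem with rational tolerance $\varepsilon$ is decidable if, and only if, $\varepsilon\ge\frac12$. For each $\varepsilon<\frac12$ the problem is undecidable even on one fixed unambiguous, loop-free process with five states and two labels, the input being four piecewise constant densities. For $\varepsilon=0$ it is also undecidable for loop-free processes with exponential residence times of rates $1$ and $2$. For all these distributions, the time-bounded problem can be solved once an arbitrarily small gap around $\varepsilon$ is allowed.
\end{abstract}

\section{Introduction}

Semi-Markov processes model systems in which both the next state and the time needed to reach it are random. A basic question about two such systems is whether one can replace the other without loss of speed. Pedersen, Fijalkow, Bacci, Larsen and Mardare~\cite{PFBLM18} formalised it as the \emph{faster-than} relation: for every word and every deadline, the faster process must be at least as likely to produce the word by the deadline.

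They proved this relation undecidable and presented two algorithms for restricted cases. The first decides the comparison up to a time bound and a fixed additive tolerance $\varepsilon>0$, for classes of distributions that they call slow and effective, such as the uniform distributions. The second is a $\mathbf{coNP}$ procedure for unambiguous processes. Both concern the generative model, where labels are outputs. Their paper ends by asking whether these results extend to the \emph{reactive} model, where a scheduler chooses the labels.

The reactive relation was developed by Pedersen, Bacci and Larsen~\cite{PBL20} for schedulers that do not observe time, and its approximation is discussed in~\cite[Sect.~C.5]{P18}. Its untimed counterpart, trace refinement, was studied by Fijalkow, Kiefer and Shirmohammadi~\cite{FKS16}. The undecidability proofs in~\cite{FKS16,PFBLM18} come from probabilistic automata and need words of unbounded length. They therefore say nothing about cases where only finitely many words matter.

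In this paper we consider schedulers that observe time, as is usual for continuous-time Markov decision processes~\cite{BHHK15}. For time-bounded reachability in that model such schedulers are well behaved. Optimal ones switch finitely often~\cite{RS11}, and the threshold problem is decidable under Schanuel's conjecture~\cite{MSS20}. The faster-than relation differs in that one scheduler must serve all deadlines at once.

\begin{figure}
\[
s\xrightarrow{\ a_+,\,a_-\ }p\xrightarrow{\ a_+,\,a_-\ }\bot
\xleftarrow{\ a_+,\,a_-\ }p'\xleftarrow{\ a_+,\,a_-\ }s'
\]
\caption{A reactive process in which every transition has probability $1$. Given piecewise constant densities for the time spent in $s,p,s',p'$, it is undecidable whether $s$ is faster than $s'$.}
\label{fig:five}
\end{figure}

As an example, take the process in Fig.~\ref{fig:five}. Every run has two steps, and the labels have no effect on the state. A scheduler can only look at how long the first step took and choose the second label accordingly, which cuts the distribution of the first delay into two parts. The question is whether every way of cutting at $s'$ can be matched at $s$. We show that this is undecidable, and that it remains so with any time bound and any tolerance $\varepsilon<\frac12$ (Theorem~\ref{thm:five}). Hence neither algorithm of~\cite{PFBLM18} extends to timed schedulers.

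With more states, but still without loops, the simplest distributions suffice. We obtain undecidability for uniform distributions and every $\varepsilon<\frac12$ (Theorem~\ref{thm:uniform}), and for two exponential rates and $\varepsilon=0$ (Theorem~\ref{thm:exp}). In both cases the state $s'$ offers its scheduler no real choice.

For piecewise constant densities and a finite time bound, these lower bounds are tight in three respects. The problem becomes decidable when $\varepsilon\ge\frac12$. It also becomes decidable when $\varepsilon>0$ and schedulers cannot observe time. Finally, it can be solved when a gap around $\varepsilon$ is allowed.

Our reductions start from a counter machine simulated by the motion of finitely many balls above a floor. The simulation builds on familiar ideas. Fitting a computation into bounded time by shrinking its steps is used for hybrid automata by Brihaye et al.~\cite{BDGORW11}. That a linear constraint can force infinitely many switches is known from optimal control~\cite{R80}. We keep a number together with its square so that mixtures of computations can be detected, which resembles Monniaux's use of points on a parabola~\cite{M26}.

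\section{Definitions}

For a finite measure $\mu$ on $\R_{\ge0}$ we abbreviate $\mu([0,t])$ to $\mu(t)$, and $\mu\ge\nu$ means $\mu(t)\ge\nu(t)$ for all $t$. We write $\mu*\nu$ for convolution, $\mu[d]$ for $\mu$ shifted to the right by $d$, and $f\mu$ for the measure with density $f$ with respect to $\mu$. A \emph{split} of $\mu$ is a decomposition $\mu=\mu_++\mu_-$ into non-negative measures. Vectors and matrices are compared entrywise.

\begin{definition}[Reactive process]
A \emph{reactive semi-Markov process} consists of finite sets $S$ of states and $\In$ of labels, a subdistribution $\Delta(s,a)$ on $S$ for each state $s$ and label $a$, and a probability distribution $\rho(s)$ on $\R_{\ge0}$ for each state $s$, called its \emph{residence time}.
\end{definition}

The label $a$ is \emph{enabled} in $s$ if $\Delta(s,a)\ne0$. The process is \emph{unambiguous} if each $\Delta(s,a)$ is supported on at most one state, and \emph{loop-free} if its transition graph has no cycles.

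A (timed) \emph{scheduler} $\sigma$ is a measurable map from histories $s_0a_1t_1s_1\cdots a_kt_ks_k$ to probability distributions on $\In$. It is \emph{time-abstract} if it ignores the $t_i$. In a step from $s$, the scheduler draws a label $a$. A delay is then drawn from $\rho(s)$ and, independently, a successor from $\Delta(s,a)$. With the missing probability the run ends without completing the step.

Let $\P^\sigma(s,w,t)$ be the probability that a run from $s$ completes $|w|$ steps labelled $w$ within total time $t$, and let $\P^\sigma(s,w)$ be the corresponding measure. We drop the superscript for a scheduler that simply plays $w$. Clearly $\P^\sigma(s,w)\le\P(s,w)$ for every $\sigma$.

\subsection*{Timed Comparisons}

\begin{definition}[Faster-than relation]
Let $\varepsilon\ge0$ and $b\in(0,\infty]$. We write $s\ft^b_\varepsilon s'$ if for every scheduler $\sigma'$ there is a scheduler $\sigma$ such that
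\[
\P^{\sigma}(s,w,t)\ge\P^{\sigma'}(s',w,t)-\varepsilon
\qquad\text{for all words $w$ and all $t\le b$.}
\]
\end{definition}

Thus $\ft^\infty_0$ is the reactive relation in the form of~\cite[Prop.~4.4]{PBL20}, taken over timed schedulers, and $b$ and $\varepsilon$ have the same roles as in~\cite[Thm.~5]{PFBLM18}. It matters that $\sigma$ does not depend on $w$. Otherwise it could just play $w$, and schedulers would disappear from the problem.

\subsection*{Algorithmic Considerations}

All numerical data are rational, including $\varepsilon$ and any finite $b$. A \emph{histogram} is a finite convex combination of uniform distributions, that is, a distribution with a piecewise constant density of bounded support. If all residence times have densities bounded by $D$, then
\begin{equation}\label{eq:slow}
\P(s,w,t)\le (Dt)^{|w|}/|w|!\enspace.
\end{equation}
Convolutions of histograms are piecewise polynomial, so inequalities between them are decidable~\cite{T51}. Histograms are therefore slow and effective in the sense of~\cite{PFBLM18}.

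In our constructions $\bot$ is a state with no enabled label, whose residence time is irrelevant. A label is enabled only where we say so, and any of its probability that we do not assign goes to $\bot$. We always have two labels $a_+$ and $a_-$, and we also write $a$ for $a_+$.

A state $s'$ is a \emph{fan} if it enables only $a$, on which it branches into disjoint paths to $\bot$, with exactly one label enabled at each state along the way. From a fan, always playing the enabled label maximises every $\P^{\sigma'}(s',w,t)$. This is then the only scheduler that needs to be matched.

\section{Hardness Results}
\label{sec:hard}

Write
\[
Jf(t)=\int_0^\infty\max(t-\tau,0)\,f(\tau)\dd\tau\enspace.
\]
Suppose a scheduler chooses a label with probability $f(\tau)$ after a uniform delay $\tau$, and another uniform delay follows. For small $t$, the probability of having finished by time $t$ is then proportional to $Jf(t)$. This suggests the following problem.

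A \emph{juggling instance} consists of vectors $x_0,v_0,\alpha_1,\dots,\alpha_m\in\Q^n$. We call the indices $1,\dots,m$ \emph{modes}. A \emph{control} is a measurable function $\lambda:\R_{\ge0}\to[0,1]^m$ with $\sum_i\lambda_i=1$, and its \emph{trajectory} is
\[
x(t)=x_0+tv_0+\sum_{i=1}^m J\lambda_i(t)\,\alpha_i\enspace.
\]
One may think of $x$ as the heights of $n$ balls, whose acceleration $\ddot x$ can be chosen in the convex hull of the $\alpha_i$.

\begin{proposition}\label{prop:juggle}
From a two-counter machine one can compute a juggling instance with the following properties.
\begin{enumerate}
\item[(i)] If the machine does not halt, some control has $x(t)\ge0$ for all $t$, and $x(t)=0$ for all $t\ge4$.
\item[(ii)] If the machine halts, no control has $x(t)\ge0$ for all $t\in[1,4]$.
\end{enumerate}
\end{proposition}

We use machines with a finite set $Q$ of states, including a halting state $q_H$. A state $q\ne q_H$ adds $\mathrm{upd}_i(q)\in\{-1,0,1\}$ to counter $i$ and moves to $\mathrm{next}(q,\zeta_1,\zeta_2)$, where the bit $\zeta_i$ is $1$ if counter $i$ was zero before the update. Both counters start at zero and never become negative. Halting is undecidable for such machines~\cite{M67}. We add a counter number $0$, which always has the value $1$, so $\mathrm{upd}_0=0$.

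Let $t_k=4-2^{2-k}$ for $k\ge0$. \emph{Phase $k$} is the interval $I_k=[t_k,t_{k+1})$, so each phase is half as long as the one before. Let $\Sig=Q\cup(\{0,1,2\}\times\{1,2,3\})$. We encode the run of the machine by a function $\chi^*$ with values in $\{0,1\}^\Sig$.

Suppose the $k$th configuration has state $q$ and counter values $c_i$. Let $h=|I_k|$ and $d_i=2^{-c_i-1}h$. On $I_k$ we put $\chi^*_q=1$, and $\chi^*_{q'}=0$ for the other states $q'$. With time measured from $t_k$, the functions $\chi^*_{i,1},\chi^*_{i,2},\chi^*_{i,3}$ are the indicators of
\[
[0,d_i),\qquad[0,2d_i),\qquad[h/2,\,h/2+d_i)\enspace.
\]
In particular $\chi^*_{0,2}$ marks the first half of the phase and $\chi^*_{0,3}$ marks its third quarter. On the second half, $\chi^*_{i,2}$ equals the zero-test bit $\zeta_i$.

\begin{lemma}\label{lem:moments}
One can compute $g:\{0,1\}^\Sig\to\Q^\Sig$ such that, whenever the $k$th configuration is not halting,
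\[
\int_{I_k}\psi(t)\,g_r(\chi^*(t))\dd t=\int_{I_{k+1}}\psi(t)\,\chi^*_r(t)\dd t
\]
for all $r\in\Sig$ and all affine functions $\psi$.
\end{lemma}

\begin{proof}
Put $g(\beta)=0$ unless $\beta$ marks exactly one state $q$, and $q\ne q_H$. We measure time from $t_k$ and match integrals and first moments.

Let $r=(i,l)$. On $I_{k+1}$ the function $\chi^*_r$ is the indicator of $[oh,oh+\theta d_i)$. Here $o=1$ for $l\le2$ and $o=\frac54$ for $l=3$, while $\theta=2^{-\mathrm{upd}_i(q)}$ for $l=2$ and $\theta=2^{-1-\mathrm{upd}_i(q)}$ otherwise. Its integral is $\theta d_i$ and its first moment is $\theta ohd_i+\theta^2d_i^2/2$. For the three indicators on $I_k$ these pairs of numbers are
\[
(d_i,\ d_i^2/2),\qquad(2d_i,\ 2d_i^2),\qquad(d_i,\ hd_i/2+d_i^2/2)\enspace.
\]
So we can take
\[
g_r(\beta)=(2\theta-\theta^2-2\theta o)\,\beta_{i,1}+\tfrac12(\theta^2-\theta)\,\beta_{i,2}+2\theta o\,\beta_{i,3}\enspace.
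\]

Let $r\in Q$. We take $g_r(\beta)=(1-\beta_{0,2})(5-8\beta_{0,3})$ if $r=\mathrm{next}(q,\beta_{1,2},\beta_{2,2})$, and $g_r(\beta)=0$ otherwise. If $r$ is not the next state, $g_r(\chi^*)$ vanishes on $I_k$. If it is, $g_r(\chi^*)$ takes the values $0,0,-3,5$ on the four quarters of $I_k$. It then has integral $h/2$ and first moment $5h^2/8$, as does the indicator of $[h,3h/2)$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:juggle}]
We use variables $z_p$ and $y_{p,r}$ for $p\in\mathbb Z/3\mathbb Z$ and $r\in\Sig$. Let $M\ge1$ bound all $|g_r(\beta)|$. The coordinates of $x$ are $Mz_p\pm y_{p,r}$, so $x\ge0$ says that $|y_{p,r}|\le Mz_p$ for all $p$ and $r$.

There is an idle mode with acceleration zero. There is also a mode $(p,\beta)$ for each $p$ and each $\beta\in\{0,1\}^\Sig$ such that $\beta_{q_H}=0$ and $\beta_{0,2}\beta_{i,3}=0$ for all $i$. Its accelerations are
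\[
\begin{array}{lll}
\ddot z_p=8,&\ddot z_{p+1}=-6,&\ddot z_{p+2}=1,\\
\ddot y_{p,r}=-\beta_r,\qquad&\ddot y_{p+1,r}=g_r(\beta),\qquad&\ddot y_{p+2,r}=0\enspace.
\end{array}
\]
Let $p=k\bmod3$ and $h=|I_k|$. We say that the trajectory is \emph{correct at $t_k$} if at that time
\begin{gather*}
(z_p,\dot z_p)=(4h^2,-8h),\qquad(z_{p+1},\dot z_{p+1})=(2h^2,2h),\\
(y_{p,r},\dot y_{p,r})=\Big(\int_{I_k}(t_k-t)\chi^*_r(t)\dd t,\ \int_{I_k}\chi^*_r(t)\dd t\Big),
\end{gather*}
and all other positions and velocities are zero. We choose $x_0$ and $v_0$ so that it is correct at $t_0=0$.

Suppose the trajectory is correct at $t_k$, the $k$th configuration is not halting, and the mode $(p,\chi^*(t))$ is used on $I_k$. At time $t_k+\tau$ we then have
\begin{align*}
z_p&=4(h-\tau)^2,&z_{p+1}&=2h^2+2h\tau-3\tau^2\ge h^2,&z_{p+2}&=\tau^2/2,\\
|y_{p,r}|&\le(h-\tau)^2/2,&|y_{p+1,r}|&\le Mh^2/2,&y_{p+2,r}&=0\enspace.
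\end{align*}
The bound on $y_{p,r}$ holds because this variable ends the phase with position and velocity zero. So $x\ge0$ on $I_k$. The formulas for $z$ at $\tau=h$, together with Lemma~\ref{lem:moments}, show that the trajectory is correct at $t_{k+1}$. If the machine does not halt, we continue in this way up to time $4$. There all positions and velocities are zero, and we switch to the idle mode. This proves~(i).

For (ii), take a control with $x\ge0$ on $[1,4]$, and suppose its trajectory is correct at $t_k$. Since $t_{k+1}\in[2,4)$,
\[
0\le z_p(t_{k+1})=\int_{I_k}(t_{k+1}-t)\,(\ddot z_p(t)-8)\dd t\enspace.
\]
Modes of the form $(p,\beta)$ have $\ddot z_p=8$, and all other modes have $\ddot z_p<8$. So almost everywhere on $I_k$ only modes $(p,\beta)$ are used, and $z_p=4(t_{k+1}-t)^2$ on $I_k$. The inequality $|y_{p,r}|\le Mz_p$ now forces $y_{p,r}$ and $\dot y_{p,r}$ to vanish at $t_{k+1}$. In terms of $\chi_r=\sum_\beta\lambda_{(p,\beta)}\beta_r\in[0,1]$, this says that
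\[
\int_{I_k}\psi(t)\,(\chi^*_r(t)-\chi_r(t))\dd t=0\qquad\text{for all affine }\psi\enspace.
\]
If $r$ is not of the form $(i,3)$, then $\chi^*_r$ is the indicator of an interval $[t_k,e)$, possibly empty. For $\psi(t)=e-t$ the integrand is non-negative, so $\chi_r=\chi^*_r$ almost everywhere. In particular $\chi_{0,2}=1$ on the first half of $I_k$, and hence $\chi_{i,3}=0$ there. The same argument, with $e$ the right end of the pulse, then applies to $r=(i,3)$.

An average of Boolean vectors is Boolean only if they are all equal. So the control uses the mode $(p,\chi^*(t))$ almost everywhere on $I_k$. As no mode marks $q_H$, the $k$th configuration is not halting, and the trajectory is correct at $t_{k+1}$. By induction the machine never halts.
\qed
\end{proof}

Our first application concerns continuous-time Markov decision processes.

\begin{theorem}\label{thm:exp}
For each $b\le\infty$, the relation $\ft^b_0$ is undecidable for loop-free processes whose residence times are exponential with rate $1$ or $2$, even if $s'$ is a fan.
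\end{theorem}

\begin{proof}
Take the instance of Proposition~\ref{prop:juggle}. If $b$ is finite, rescale time so that $[0,4]$ becomes $[0,b]$. The trajectory in (i) has bounded acceleration and stops within a known time, so we can also rescale space to make its positions and speeds at most $1$. Consider the equations
\[
\sum_i\lambda_i=1,\qquad v^+-v^-=v_0+\int_0^t\sum_i\lambda_i\alpha_i,\qquad x=x_0+\int_0^t(v^+-v^-)
\]
in unknown functions $\lambda,v^+,v^-,x$ with entries in $[0,1]$. If the machine does not halt, they have a solution on $\R_{\ge0}$. If it halts, they cannot hold almost everywhere on $[0,b)$.

For each scalar unknown $u$, add an unknown $\bar u$ and the equation $u+\bar u=1$. Let $f$ be the vector of all $N$ unknowns and $F$ their sum. The new equations imply $2F+\int_0^tF=N+Nt/2$. Adding a large multiple of this identity to each original equation gives an equivalent system
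\begin{equation}\label{eq:volterra}
Af(t)+B\int_0^tf=c^++td^+
\end{equation}
with $A\ge B\ge0$ and $c^\pm\ge d^\pm\ge0$, where $c^-=A\mathbf 1-c^+$ and $d^-=B\mathbf 1-d^+$.

Let $E_k$ be the exponential distribution of rate $k$. For $c\ge d\ge0$ put
\[
E(c,d)=d\,E_1+\tfrac12(c-d)\,E_2=\tfrac12\,(c\,E_2+d\,E_1*E_2)\enspace.
\]
Let $\eta>0$ be small. The state $s$ has rate $1$, and on $a$ it moves to each of $p_1,\dots,p_N$ with probability $1/N$. The state $p_i$ has rate $1$. On either of $a_\pm$, and for each row $j$ of~\eqref{eq:volterra}, it moves to $r_{j,1}$ with probability $\eta B_{ji}$ and to $r_{j,2}$ with probability $\eta(A_{ji}-B_{ji})/2$. The state $r_{j,k}$ has rate $k$ and enables only a new label $\ell_j$.

The fan $s'$ has two paths for each word $aa_\pm\ell_j$, with rates $1,1,1$ and $1,1,2$. Their probabilities are chosen so that
\[
\P(s',aa_\pm\ell_j)=\tfrac\eta N\,E_1*E_1*E(c^\pm_j,d^\pm_j)\enspace.
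\]

Playing a label that is not enabled only loses probability. So we may assume that $\sigma$ never does this, and is given by the probability $f_i(t)$ of playing $a_+$ on entering $p_i$ at time $t$. Then $\P^\sigma(s,aa_+\ell_j)=\frac\eta N\sum_i(f_iE_1)*E_1*E(A_{ji},B_{ji})$, and likewise for $a_-$ with $1-f_i$. Since $(f_iE_1)*E_1$ has density $e^{-t}\int_0^tf_i$, we obtain
\[
\P^\sigma(s,aa_\pm\ell_j)-\P(s',aa_\pm\ell_j)=\pm\tfrac{\eta}{2N}\,(D_jE_1)*E_1*E_2\enspace,
\]
where $D_j$ is the left side minus the right side of row $j$ of~\eqref{eq:volterra}.

If $\sigma$ matches the fan up to time $b$, these signed measures vanish on $[0,b)$. Convolution with $E_k$ is undone by the operator $1+\frac1k\frac{\mathrm d}{\mathrm dt}$, so $f$ solves~\eqref{eq:volterra} almost everywhere there. Hence the machine does not halt.

Conversely, a solution on $\R_{\ge0}$ gives equality for the word $a$ and for all words of length three. It also gives $\P^\sigma(s,aa_\pm)=\frac12E_1*E_1$, which is at least $\P(s',aa_\pm)$ for small $\eta$.
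\qed
\end{proof}

\section{Time-Bounded Additive Approximation}
\label{sec:additive}

By~\eqref{eq:slow}, a finite time bound and a positive tolerance leave only finitely many words to check. In the generative model this yields an algorithm~\cite[Thm.~5]{PFBLM18}. In the reactive model the answer depends on the tolerance.

\begin{theorem}\label{thm:uniform}
For each $\varepsilon<\frac12$ and each $b\le\infty$, the relation $\ft^b_\varepsilon$ is undecidable for loop-free processes with two labels and uniform residence times, even if $s'$ is a fan.
\end{theorem}

\begin{proof}
All runs will end within a known time, which can be rescaled to be less than $b$. So we may ignore $b$. Take the instance of Proposition~\ref{prop:juggle}, scaled so that all its entries have absolute value at most $1/100$.

\emph{The equations.} Let $N=n+m+1$. We describe a control on $[0,5]$ by functions $f_1,\dots,f_N$ with values in $[0,1]$, namely $f_j=\frac12+\ddot x_j$ for $j\le n$, then $f_{n+i}=\lambda_i$ for $i\le m$, and a spare function $f_N=\frac12$. The first $n+m$ functions arise from a control exactly when
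\[
\sum_if_{n+i}=1\qquad\text{and}\qquad f_j+\sum_i(1-\alpha_{ij})f_{n+i}=\tfrac32\quad(1\le j\le n)\enspace.
\]
Write this as $Af=c^+$, with rows $0,\dots,n$. Then $A$, $c^+$ and $c^-=A\mathbf 1-c^+$ are non-negative. Let $V$ be uniform on $[0,5]$. If $Af=c^+$, then for $1\le j\le n$ and $\tau\in[0,5]$,
\begin{equation}\label{eq:ball}
(f_jV*V)(\tau)=P_j(\tau)+\frac{x_j(\tau)}{25},\qquad\text{where }P_j(\tau)=\frac{\tau^2/4-x_{0j}-\tau v_{0j}}{25}\enspace.
\end{equation}
For the control in Proposition~\ref{prop:juggle}(i), the measure $f_jV$ has mass $\omega_j=\frac12-v_{0j}/5$.

\emph{The targets.} We define a measure $T_j$ by a continuous density that is affine between consecutive points of $\frac12,\frac34,1,4,5,10,11,12$. The density equals $\dot P_j$ on $[1,4]$ and vanishes outside $(\frac12,5)\cup(10,12)$. Its value at $\frac34$ is $4P_j(1)-\frac12\dot P_j(1)$, which makes $T_j=P_j$ on $[1,4]$.

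By our scaling this value exceeds $\dot P_j(\frac34)$, and both $P_j$ and $\dot P_j$ are positive on $[\frac12,5]$. So on $[\frac12,1]$ the difference $P_j-T_j$ starts positive, increases, and then decreases to zero. On $[4,5]$ it increases again. Hence $T_j\le P_j$ on $[\frac12,5]$. Since $P_j(5)<\omega_j$, we can choose the density at $11$ so that $T_j$ has mass $\omega_j$.

\emph{The process.} Let $\theta=(1-2\varepsilon)/N$ and $D_j=20(N+1+j)$, and choose $\eta>0$ with $\eta\sum_{i,j}A_{ji}\le\frac12$. The state $s$ has residence time $V$, and on $a$ it moves to each of $p_1,\dots,p_N$ with probability $\theta$. The state $p_i$ has residence time $V[20i]$, and on either label it moves to $r_{ij}$ with probability $\eta A_{ji}$. The state $r_{ij}$ has residence time $V[D_j-20i]$ and enables $a$.

The fan $s'$ has a residence time uniform on $[5,\frac{21}4]$. A second uniform delay of width $\frac14$ turns this into a triangular density. Sums of such triangles give every non-negative continuous density of bounded support in $[6,\infty)$ that is affine between consecutive multiples of $\frac14$. So we can equip $s'$ with the following paths, whose total probability is at most $1$.
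\begin{enumerate}
\item Paths labelled $aa_+$, whose completion times form the measure $\theta\sum_{j=1}^nT_j[20j]$.
\item For $1\le j\le n$, a path labelled $aa_-$ of probability $\theta(1-\omega_j)$, completed within $[20j+10,20j+12]$.
\item For each row $j$ and each sign, paths labelled $aa_\pm a$. The completion times of their first two steps form the measure $\theta\eta c^\pm_j(V*V)[20N+10]$, and their third delay is $V[D_j-20N-10]$.
\item For each sign, a path labelled $aa_\pm a$ of probability $\varepsilon$, completed before time $20$.
\end{enumerate}
As before, we may assume that $\sigma$ is given by the probability $f_i(t)$ of playing $a_+$ on entering $p_i$ at time $t$. Then
\begin{align*}
\P^\sigma(s,aa_+)&=\theta\sum_i(f_iV*V)[20i],\\
\P^\sigma(s,aa_+a)&=\theta\eta\sum_j\big((Af)_jV*V*V\big)[D_j],
\end{align*}
and the same holds for $a_-$ with $\mathbf 1-f$ in place of $f$.

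\emph{Correctness.} Suppose the machine does not halt, and take the $f$ given by Proposition~\ref{prop:juggle}(i). The word $a$ is completed from $s$ before it can be completed from $s'$. The paths of type 4 add at most $\varepsilon$ to any longer word, so it suffices to match types 1--3 without tolerance.

For words of length three we have equality. By~\eqref{eq:ball} we have $f_jV*V\ge T_j$ on $[0,5]$. This persists at later times, because $T_j$ is constant on $[5,10]$ and $f_jV*V$ has reached its mass $\omega_j$ by time $10$. So the runs through $p_1,\dots,p_n$ cover types 1 and 2. The runs through $p_N$ cover the first two steps of type 3.

Conversely, suppose some $\sigma$ matches the fan. From time $20$ on, the paths of type 4 use up the tolerance of all four words $aa_\pm$ and $aa_\pm a$. The inequalities for $aa_+a$ and $aa_-a$ add up to an equality, so both are equalities. Differentiating three times on $[D_j,D_j+5]$ gives $Af=c^+$ almost everywhere.

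At the times $20j+12$, for $1\le j\le n$, the inequalities for $aa_+$ and $aa_-$ also add up to an equality. Hence $f_jV$ has mass $\omega_j$ for each such $j$. The inequality for $aa_+$ at time $20j+\tau$, with $\tau\in[1,4]$, now reads $(f_jV*V)(\tau)\ge P_j(\tau)$. By~\eqref{eq:ball} we have $x\ge0$ on $[1,4]$, so the machine does not halt.
\qed
\end{proof}

The reduction needs two competing words that each have probability more than $\varepsilon$. This is impossible for $\varepsilon\ge\frac12$, and the schedulers can then be eliminated.

\begin{lemma}\label{lem:half}
Let $\varepsilon\ge\frac12$. Then $s\ft^b_\varepsilon s'$ if, and only if, $\P(s,w,t)\ge\P(s',w,t)-\varepsilon$ for all $w$ and all $t\le b$.
\end{lemma}

\begin{proof}
The condition is necessary, because $\sigma'$ may play $w$. For the converse, fix $\sigma'$. The words that it completes with probability more than $\frac12$ are prefixes of a single finite or infinite word. Let $\sigma$ play that word. For its prefixes the required inequality follows from the condition. For all other words its right side is at most zero.
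\qed
\end{proof}

By~\eqref{eq:slow}, for finite $b$ the condition of the lemma has to be checked only for words of computably bounded length. This gives the exact threshold.

\begin{corollary}
Fix $\varepsilon\ge0$ and a finite $b$. Over uniform distributions, and also over histograms, $\ft^b_\varepsilon$ is decidable if, and only if, $\varepsilon\ge\frac12$.
\end{corollary}

There are two further ways to recover an algorithm. Both use standard techniques.

\begin{proposition}
Let $b$ be finite.
\begin{enumerate}
\item[(i)] If both schedulers are required to be time-abstract and $\varepsilon>0$, then $\ft^b_\varepsilon$ is decidable over histograms.
\item[(ii)] For timed schedulers, over histograms and exponential distributions, there is an algorithm that, given also $\delta>0$, answers YES if $s\ft^b_\varepsilon s'$ and NO if $s\not\ft^b_{\varepsilon+\delta}s'$.
\end{enumerate}
\end{proposition}

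\begin{proof}
(i) By~\eqref{eq:slow} only boundedly many steps matter. On these, a time-abstract scheduler is a finite tuple of reals. Each $\P^\sigma(s,w,t)$ is polynomial in this tuple and piecewise polynomial in $t$, so the relation is expressed by a first-order sentence over the reals~\cite{T51}.

(ii) It suffices to approximate, to any given precision, the number
\[
d=\sup_{\sigma'}\,\inf_\sigma\,\sup_{w,\ t\le b}\big(\P^{\sigma'}(s',w,t)-\P^\sigma(s,w,t)\big)\enspace.
\]
Let $D$ bound all densities. Given $\eta>0$, choose $N\ge1$ with $(Db)^N/N!\le\eta$. Partition $[0,b]$ into intervals of length at most $\eta/(DN)$, and add the interval $(b,\infty)$. A \emph{coarse history} records labels, states, and the intervals containing the delays. For a scheduler $\sigma$, let $\bar\sigma$ play each label with its conditional probability under $\sigma$ given the coarse history. By induction on the number of steps, $\sigma$ and $\bar\sigma$ give the same probabilities to coarse histories.

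Let $1\le|w|\le N$ and $t\le b$. The coarse history determines whether $w$ is completed by time $t$, unless the completion time is within $\eta/D$ of $t$. This exception has probability at most $2\eta$, as we see by conditioning on everything before the last delay. Hence $\P^\sigma(s,w,t)$ and $\P^{\bar\sigma}(s,w,t)$ differ by at most $2\eta$, and likewise from $s'$.

So $d$ changes by at most $5\eta$ if we restrict to words of length at most $N$ and to schedulers that see only coarse histories. What remains is a max--min--max of computable continuous functions over finite products of simplices and $[0,b]$, which is a computable real.
\qed
\end{proof}

\section{Unambiguous Reactive Processes}
\label{sec:five}

The reductions so far use hidden branching to give the scheduler many functions to choose and to subject them to many tests. We now remove all branching.

\begin{theorem}\label{thm:five}
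For each $\varepsilon<\frac12$ and each $b\le\infty$, it is undecidable, given four histograms $\rho(s),\rho(p),\rho(s'),\rho(p')$, whether $s\ft^b_\varepsilon s'$ in the process of Fig.~\ref{fig:five}.
\end{theorem}

The theorem rests on the next proposition, which packs a juggling instance into the split of a single histogram. Let $U$ be uniform on $[0,1]$.

\begin{proposition}\label{prop:split}
From a two-counter machine one can compute histograms $C$, $K$, $H_+$, $H_-$ with the following properties.
\begin{enumerate}
\item[(i)] If the machine does not halt, there are probability measures $C^\xi_+,C^\xi_-$ on the support of $C$, depending measurably on $\xi\in[0,1]$, such that
\[
\int_0^1(C^\xi_++C^\xi_-)\dd\xi=2C\qquad\text{and}\qquad C^\xi_\pm*K\ge H_\pm[\xi]\ \text{ for all }\xi\enspace.
\]
\item[(ii)] If the machine halts, no split $2C=C_++C_-$ satisfies both $C_+*K\ge U*H_+$ and $C_-*K\ge U*H_-$.
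\end{enumerate}
\end{proposition}

The parameter $\xi$ is needed because $s'$ is no longer a fan. Its scheduler can react to the exact value of the first delay, and every such scheduler must be matched. We first derive the theorem and then prove the proposition.

\begin{proof}[of Theorem~\ref{thm:five}]
As in Theorem~\ref{thm:uniform}, we may ignore $b$. Choose an integer $Z$ such that $U,C,K,H_\pm$ are supported in $[0,Z/2)$. \emph{Slot $k$} is the interval $[kZ,(k+1)Z)$, and $\mu\langle k\rangle$ stands for $\mu[kZ]$. Since $\varepsilon<\frac12$, there is a rational $\gamma\in(0,1)$ such that $\bar\gamma=1-\gamma$ satisfies $\bar\gamma^2\ge\gamma\bar\gamma+2\varepsilon$. Define
\begin{align*}
\rho(s)&=\tfrac12\big(\bar\gamma\,U\langle0\rangle+2\gamma\,C\langle4\rangle+\bar\gamma\,U\langle5\rangle\big),\\
\rho(p)&=\gamma\,K\langle6\rangle+\bar\gamma\,K\langle11\rangle,\\
\rho(s')&=\tfrac12\big(U\langle6\rangle+U\langle9\rangle\big),\\
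\rho(p')&=(\gamma\bar\gamma+2\varepsilon)\,U\langle3\rangle+\gamma^2H_+\langle4\rangle+\gamma\bar\gamma\,H_-\langle6\rangle+(\bar\gamma^2-2\varepsilon)\,U\langle11\rangle\enspace.
\end{align*}
The delay $u$ in $s'$ is either \emph{early}, $u=6Z+\xi$, or \emph{late}, $u=9Z+\xi$, with $\xi\in[0,1]$.

Suppose the machine does not halt. To each $u$ we assign a distribution $G^u$ for the delay in $s$:
\[
G^{6Z+\xi}=\bar\gamma\,U\langle0\rangle+\gamma\,C^\xi_+\langle4\rangle,\qquad
G^{9Z+\xi}=\gamma\,C^\xi_-\langle4\rangle+\bar\gamma\,U\langle5\rangle\enspace.
\]
By Proposition~\ref{prop:split}(i), the average of $G^u$ under $\rho(s')$ is $\rho(s)$. The table shows how the total time of two steps is distributed over the slots.
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{l|ccccccccc}
\text{slot}&6&9&10&11&12&13&15&16&\ge17\\\hline
\text{early: }G^u*\rho(p)&\gamma\bar\gamma&&\gamma^2&\bar\gamma^2&&&\gamma\bar\gamma&&\\
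\text{early: }\rho(p')[u]&&\gamma\bar\gamma{+}2\varepsilon&\gamma^2&&\gamma\bar\gamma&&&&\bar\gamma^2{-}2\varepsilon\\\hline
\text{late: }G^u*\rho(p)&&&\gamma^2&\gamma\bar\gamma&&&\gamma\bar\gamma&\bar\gamma^2&\\
\text{late: }\rho(p')[u]&&&&&\gamma\bar\gamma{+}2\varepsilon&\gamma^2&\gamma\bar\gamma&&\bar\gamma^2{-}2\varepsilon
\end{array}
\]
Let $\mathrm{lag}_u(t)=\rho(p')[u](t)-(G^u*\rho(p))(t)$.
\begin{itemize}
\item For early $u$, the lag is at most $2\varepsilon$ before slot $12$. Inside slot $10$ this uses $C^\xi_+*K\ge H_+[\xi]$. From slot $12$ on the lag is at most zero, by the choice of $\gamma$.
\item For late $u$, the lag is at most zero before slot $12$ and at most $2\varepsilon$ from then on. Inside slot $15$ this uses $C^\xi_-*K\ge H_-[\xi]$.
\end{itemize}
Early and late delays each have probability $\frac12$, so for all $t$,
\begin{equation}\label{eq:lag}
\int\max(\mathrm{lag}_u(t),0)\ \rho(s')(\mathrm du)\le\varepsilon\enspace.
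\end{equation}

Now fix $\sigma'$. Let $\pi_c$ be the probability that it plays the label $c$ first. For a word $w$ of length two, let $\pi_w(u)$ be the probability that it plays $w$, given the delay $u$. Put $\nu_w=\int\pi_w(u)\,G^u\ \rho(s')(\mathrm du)$. Since $\pi_{ca_+}(u)+\pi_{ca_-}(u)=\pi_c$, the measures $\nu_{ca_+}$ and $\nu_{ca_-}$ form a split of $\pi_c\,\rho(s)$.

Let $\sigma$ play $c$ first with probability $\pi_c$. After a delay $t$, let it play $a_\pm$ with probability equal to the density at $t$ of $\nu_{ca_\pm}$ with respect to $\pi_c\,\rho(s)$. Then $\P^\sigma(s,w)=\nu_w*\rho(p)$, and~\eqref{eq:lag} gives
\[
\P^{\sigma'}(s',w,t)-\P^\sigma(s,w,t)=\int\pi_w(u)\,\mathrm{lag}_u(t)\ \rho(s')(\mathrm du)\le\varepsilon\enspace.
\]
Words of length one are matched because $\rho(s)\ge\rho(s')$. Hence $s\ft^\infty_\varepsilon s'$.

Conversely, suppose $s\ft^\infty_\varepsilon s'$. Let $\sigma'$ play $a$, followed by $a_+$ after an early delay and by $a_-$ after a late one. Take a matching $\sigma$. Making it play $a$ first with certainty only helps the words $aa_\pm$. So there is a split $2\rho(s)=G_++G_-$ with
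\[
G_+*\rho(p)\ge U\langle6\rangle*\rho(p')-2\varepsilon,\qquad
G_-*\rho(p)\ge U\langle9\rangle*\rho(p')-2\varepsilon\enspace.
\]
At the end of slot $9$, the first inequality says that $G_+$ has mass at least $\bar\gamma$ in slot $0$. So $G_-$ has no mass there. Write the parts of $G_\pm$ in slot $4$ as $\gamma\,C_\pm\langle4\rangle$, so that $2C=C_++C_-$. At time $10Z+\tau$, for $0\le\tau<Z$, the first inequality reads
\[
\gamma\bar\gamma+\gamma^2\,(C_+*K)(\tau)\ge\gamma\bar\gamma+\gamma^2\,(U*H_+)(\tau)\enspace.
\]
Thus $C_+*K\ge U*H_+$. In particular $C_+$ has mass at least $1$, so $C_-$ has mass at most $1$. At time $15Z+\tau$, the second inequality therefore implies
\[
\gamma^2+\gamma\bar\gamma+\gamma\bar\gamma\,(C_-*K)(\tau)\ge\gamma^2+\gamma\bar\gamma+\gamma\bar\gamma\,(U*H_-)(\tau)\enspace.
\]
Thus $C_-*K\ge U*H_-$. By Proposition~\ref{prop:split}(ii), the machine does not halt.
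\qed
\end{proof}

It remains to prove Proposition~\ref{prop:split}. The components of the control will be stored in separate parts of the support of $C$. The histogram $K$ will be a perturbed uniform distribution that carries out different tests at different deadlines.

\subsubsection*{The tests.}
Take the instance of Proposition~\ref{prop:juggle}. For measurable $\lambda_0,\dots,\lambda_m:[0,6]\to[0,1]$ and $\tau\in[-1,5]$, consider the inequalities
\begin{gather*}
\int_0^6\lambda_0(t)\dd t\ge6,\qquad\pm J\Big(\lambda_0-\sum_{i\ge1}\lambda_i\Big)(\tau)\ge0,\\
\frac16\int_0^6\big(x_0+(\tau-t+4)v_0\big)\lambda_0(t)\dd t+\sum_{i\ge1}J\lambda_i(\tau+1)\,\alpha_i\ge0\enspace.
\end{gather*}
The first says that $\lambda_0=1$ almost everywhere, and the last then says that $x(\tau+1)\ge0$. If the machine does not halt, some $\lambda$ satisfies them for all $\tau\in[-1,5]$. Conversely, if some $\lambda$ satisfies them for all $\tau\in[0,4]$, then $\sum_{i\ge1}\lambda_i=1$ almost everywhere on $[0,4]$ and $x\ge0$ on $[1,4]$, so the machine does not halt.

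Number the scalar inequalities $1,\dots,r$. Each has the form
\[
\Phi_j(\tau):=\sum_{i=0}^m\int_0^6\phi_{ji}(\tau-t)\,\lambda_i(t)\dd t\ \ge\ c_j\enspace,
\]
with $c_j\in\{0,6\}$ and with $\phi_{ji}$ continuous and piecewise affine. Only arguments in $[-7,5]$ occur, so we may take $\phi_{ji}$ to vanish outside $[-8,6]$. We also set $\Phi_0=0$ and $c_0=0$.

\subsubsection*{The histograms.}
For $0\le l\le4m+3$, \emph{cell $l$} is the interval $[e_l,e_l+6]$, where $e_l=20(l+1)$. The histogram $C$ puts mass $\frac12$ uniformly on $[0,2]$ and mass $\frac12$ uniformly on the union of the cells. So $2C$ has density $\varrho=1/(24(m+1))$ on each cell. Let $\bar y$ be the mean of $C$.

Put $R=20(4m+6)$, $L=3R(r+2)$, and $w_j=3R(j+1)$ for $0\le j\le r$. Define
\[
\kappa(t)=\frac1\varrho\sum_{j=1}^r\sum_{i=0}^m\phi_{ji}(t-w_j+e_{4i}),\qquad
K(t)=\frac{t+\eta\,\kappa(t)}L\quad(0\le t\le L),
\]
where the rational $\eta\in(0,1]$ is chosen so that $\eta\kappa$ is $1$-Lipschitz. The terms with index $j$ are supported in $[w_j-R,w_j]$. Hence $K$ is the distribution function of a histogram on $[0,L]$ with density at most $2/L\le1$.

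Let $\nu$ be a finite measure on the support of $C$ whose density on cell $4i$ is $\varrho\,\lambda_i(y-e_{4i})$, for each $i$. For $0\le j\le r$ and $t=w_j+\tau$ with $\tau\in[-1,5]$, we have
\begin{equation}\label{eq:read}
L\cdot(\nu*K)(t)=\int(t-y)\,\nu(\mathrm dy)+\eta\,\Phi_j(\tau)\enspace.
\end{equation}
Indeed, $\nu$ is supported in $[0,R]$, so $t-y\in[0,L]$ and only the terms with index $j$ contribute to $\kappa(t-y)$. The term with indices $j,i$ vanishes unless $y\in[e_{4i}-7,e_{4i}+13]$, and this interval meets the support of $C$ exactly in cell $4i$.

Finally, let $W_j=[w_j-1,w_j+4]$, and define
\[
h(t)=\big(t+\tfrac12-\bar y+\eta c_j\big)/L\quad\text{for }t\in W_j,\qquad h(L+R)=1\enspace.
\]
Let $W_+=W_0\cup\dots\cup W_r\cup\{L+R\}$ and $W_-=W_0\cup\{L+R\}$. Since $0\le\eta c_j\le6$ and the $W_j$ are more than $R$ apart, $h$ is non-decreasing and $1$-Lipschitz on $W_+$, with values in $[0,1]$.

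Let $H_\pm$ be the least non-negative, non-decreasing, $1$-Lipschitz function that is at least $h$ on $W_\pm$. It equals $h$ on $W_\pm$. Before each component of $W_\pm$ it is first constant and then rises with slope $1$. It starts at $0$ and ends at $1$, so it is the distribution function of a histogram with rational data.

The next two lemmas establish the two parts of the proposition.

\begin{lemma}
The histograms $C,K,H_\pm$ have property (i) of Proposition~\ref{prop:split}.
\end{lemma}

\begin{proof}
Take $\lambda$ satisfying all tests on $[-1,5]$. Let $C^\xi_+$ have an atom of mass $\frac12$ at $2\xi$. On the cells $4i,\dots,4i+3$, each parametrised by $[0,6]$, give it the densities
\[
\varrho\lambda_i,\qquad\varrho(1-\lambda_i),\qquad\varrho(1-\lambda_i),\qquad\varrho\lambda_i\enspace.
\]
Define $C^\xi_-$ in the same way, with $\lambda_i$ and $1-\lambda_i$ exchanged. Then $\int_0^1(C^\xi_++C^\xi_-)\dd\xi=2C$.

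Since $e_{4i}+e_{4i+3}=e_{4i+1}+e_{4i+2}$, the mass and the first moment carried by the cells do not depend on $\lambda$. They are thus the same as for $C$, which corresponds to $\lambda_i=\frac12$. So $C^\xi_\pm$ has mass $1$ and mean $\bar y+\xi-\frac12$. For $t\in W_j$, equation~\eqref{eq:read} gives
\[
L\cdot(C^\xi_+*K)(t+\xi)=t+\tfrac12-\bar y+\eta\,\Phi_j(t+\xi-w_j)\ge L\,h(t)\enspace.
\]
For $j=0$ the same holds for $C^\xi_-$. Also $(C^\xi_\pm*K)(L+R)=1$. So the function $t\mapsto(C^\xi_\pm*K)(t+\xi)$ is at least $h$ on $W_\pm$. It is non-negative, non-decreasing and $1$-Lipschitz, and hence at least $H_\pm$ everywhere.
\qed
\end{proof}

\begin{lemma}
The histograms $C,K,H_\pm$ have property (ii) of Proposition~\ref{prop:split}.
\end{lemma}

\begin{proof}
Suppose a split $2C=C_++C_-$ satisfies both inequalities. The densities of $C_+$ on the cells $4i$ define functions $\lambda_i$ with values in $[0,1]$. For $t\in[w_j,w_j+4]$ we have
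\[
L\cdot(U*H_+)(t)=t-\bar y+\eta c_j\enspace,
\]
and for $j=0$ the same holds for $H_-$.

By~\eqref{eq:read} with $j=0$, both parts of the split satisfy $\int(t-y)\,C_\pm(\mathrm dy)\ge t-\bar y$ on $[w_0,w_0+4]$. These two inequalities add up to an equality, so both are equalities. As both sides are affine in $t$, we get $\int(t-y)\,C_+(\mathrm dy)=t-\bar y$ for all $t$.

For $j\ge1$, equation~\eqref{eq:read} now turns $C_+*K\ge U*H_+$ into $\Phi_j(\tau)\ge c_j$ for all $\tau\in[0,4]$. So the machine does not halt.
\qed
\end{proof}

\section{Conclusion and Open Problems}

For timed schedulers, the question left open in~\cite{PFBLM18} has a negative answer. Bounding time, allowing a tolerance below $\frac12$, forbidding loops and requiring unambiguity do not make the reactive faster-than relation decidable, even when all are imposed together. Two steps and two labels suffice, because the computation is carried by the way one decision depends on time. For uniform distributions and histograms, the time-bounded problem becomes decidable exactly at tolerance $\frac12$.

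For exponential distributions our picture is less complete. Theorem~\ref{thm:exp} covers only $\varepsilon=0$, and it uses branching and two rates. We do not know whether the time-bounded problem is decidable for exponential distributions when $0<\varepsilon<\frac12$. We also leave open the loop-free case in which all states have the same rate.

\end{document}
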